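\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\numberwithin{equation}{section}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\FO{\mathcal{F}^{(1)}}
\def\D{\mathcal{D}}
\def\<{\langle}
\def\>{\rangle}

\begin{document}

\title{Uniqueness and non-uniqueness of Skorokhod embeddings for conditional McKean-Vlasov jump diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the conditional law of a stopped McKean-Vlasov jump diffusion, given the common noise, determines the joint law of the common noise, the stopping time and the stopped state. Without common noise this is the uniqueness question for the Skorokhod embedding problem, and the answer is no.

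We prove that one common Brownian motion makes the answer yes for bounded stopping times, in any dimension. We assume bounded smooth uniformly elliptic coefficients, invertible jumps, exponential moments, and a common noise field along which some smooth Lipschitz function increases uniformly. Apart from a drift along that field, the coefficients may be updated only at finitely many dates. In dimension one, continuous updating is allowed for non-degenerate coefficients which do not depend on the state and satisfy moment bounds.

Two further results show where uniqueness ends. For a real L\'evy state with bounded jumps and both common and private Brownian noise, it holds in the class $P(\tau>t)=O(h(t))$ if and only if $h$ has no polynomial lower bound. And it fails, even for bounded stopping times, for a certain bounded $C^\infty$ drift depending on time and on the deviation from the conditional mean. We give applications to optimal stopping.
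\end{abstract}

\section{Introduction}

Let $B=(B_1,\dots,B_m)$ be a Brownian motion, $\widetilde N$ a compensated Poisson random measure with L\'evy measure $\nu$, and $Z$ a random vector, all independent. Consider the $\RR^d$-valued state
\begin{equation}\label{MK}
\begin{split}
dX(t)&=\alpha(t,X(t),\mu_t)dt+\beta(t,X(t),\mu_t)dB(t)+\int\gamma(t,X(t^-),\mu_{t^-},\zeta)\widetilde N(dt,d\zeta),\\
X(0)&=Z,\qquad \mu_t=\mathcal L(X(t)\mid\FO_t),
\end{split}
\end{equation}
where $\mathbb F^{(1)}=\{\FO_t\}$ is the filtration of the common noise $B_1$. With $Y(t)=(t,X(t),\mu_t)$, Agram and \O ksendal \cite{AO2} maximise
\begin{equation}\label{J}
J^\tau=\EE\Big[\int_0^\tau f(Y(t))dt+g(Y(\tau))\Big]
\end{equation}
over stopping times which may use both the common and the private noise. They point out that their model, built on the law of the unstopped state, differs from that of Talbi, Touzi and Zhang \cite{TTZ}, built on the law of the stopped state. Under common noise the final law of the stopped state is the random measure
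\[
\Lambda^\tau=\mathcal L(X(\tau)\mid\FO_\infty).
\]
Think of a population of house owners, each choosing when to sell. Then $\Lambda^\tau$ is the histogram of sale prices in each market scenario, with the dates of the sales erased. We ask whether anything has been lost.

\begin{problem}\label{prob}
Does $\Lambda^\tau$ determine the law of $(B_1,\tau,X(\tau))$ and the performance $J^\tau$?
\end{problem}

If $B_1$ plays no role, prescribing $\Lambda^\tau$ is the Skorokhod embedding problem, which in general has many solutions with different laws. See Ob\l\'oj \cite{O} for a survey, and Carr and Sturm \cite{CS} for its use in selling problems. Uniqueness is known when the stopping time is restricted, for instance to hitting times of Root barriers (Loynes \cite{L}) or to times independent of the process (Belomestny and Schoenmakers \cite{BS}). Without such a restriction, the stopped law of a transient Markov process determines the expected occupation measure (Rost \cite{R}), but not how that measure is spread over time.

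Mean-field stopping has also been studied by Cosso and Perelli \cite{CP} for an uncontrolled state and by Touzi and Talbi \cite{TT} with common noise. These papers concern value functions and dynamic programming. To our knowledge Problem \ref{prob} has not been considered. Our answers put no structural restriction on the stopping times:
\begin{itemize}
\item[(i)] For bounded $\tau$ the answer is yes in any dimension $d$, although the common noise is one-dimensional (Theorem \ref{main}). Besides ellipticity, regularity and moment conditions, we need that the common noise field does not trap the state and that the coefficients, except for a drift along this field, are updated at finitely many dates.
\item[(ii)] For bounded $\tau$ the answer is also yes when $d=1$ and the coefficients depend on $(t,\mu_t)$ but not on the state, under non-degeneracy and moment conditions (Theorem \ref{homog}). This covers the dynamics of both examples in \cite{AO2}.
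\item[(iii)] For the L\'evy example of \cite{AO2} and unbounded $\tau$, the answer is yes in the class $P(\tau>t)=O(h(t))$ exactly when $\liminf_{t\to\infty}t^ph(t)=0$ for every $p$ (Theorem \ref{tail}). Thus finiteness of all moments suffices, and no finite number of moments does.
\item[(iv)] For general equations \eqref{MK} the answer is no, even with $d=1$, bounded $\tau$, constant volatilities and a bounded smooth drift (Theorem \ref{counter}).
\end{itemize}
We do not study which random measures are of the form $\Lambda^\tau$.

To prove (i) we give the common noise a complex drift $z$. The classical relation between the occupation measure and the stopped law then becomes a resolvent equation with a solution that is entire in $z$. We conclude by combining a resolvent bound with the Phragm\'en-Lindel\"of principle, a method due to Keldysh \cite{K}. The example in (iii) uses maximal coupling as in Griffeath \cite{G}. The example in (iv) passes an error on to higher and higher frequencies, in the spirit of the counterexamples to unique continuation of Miller \cite{Mi} and Meshkov \cite{Ms}.

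The paper is organised as follows. Section 2 gives the Fokker-Planck equation for the stopped state. Section 3 proves (i) and (ii), and Section 4 proves (iii) and (iv). Section 5 contains applications to optimal stopping. The resolvent bound is proved in the Appendix.

\section{Stochastic Fokker-Planck equation for the stopped state}

Let $\xi$ be uniform on $[0,1]$ and independent of $(Z,B,\widetilde N)$. Stopping times refer to the augmented filtration $\mathbb F$ generated by $Z,\xi,B,\widetilde N$, so they may be randomised. Our counterexamples will not need $\xi$.

We take an $\mathbb F$-adapted solution $X$ as given. Once $\mu_t$ has been substituted, its coefficients are $\mathbb F^{(1)}$-predictable random fields $\alpha(t,x),\beta(t,x),\gamma(t,x,\zeta)$, and we allow any such fields. Let $\beta_1$ be the first column of $\beta$ and put
\begin{align*}
A_0\varphi&=\alpha\cdot\nabla\varphi+\tfrac12\sum_{i,j}(\beta\beta^T)_{ij}\partial_{ij}\varphi+\int\{\varphi(x+\gamma)-\varphi(x)-\gamma\cdot\nabla\varphi(x)\}\nu(d\zeta),\\
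A_1\varphi&=\beta_1\cdot\nabla\varphi .
\end{align*}
For a finite stopping time $\tau$ define
\[
\Lambda_t^\tau=\mathcal L(X(t\wedge\tau)\mid\FO_\infty),\qquad u_t^\tau=P(X(t)\in\cdot\,,\ \tau>t\mid\FO_\infty).
\]
We obtain these measures, and $\mu_t$, from a regular conditional law of $(X,\tau)$, so they are weakly right-continuous in $t$. They are $\FO_t$-measurable, because the increments of $B_1$ after $t$ are independent of $\mathcal F_t$.

\begin{definition}
Two stopping times are \emph{equivalent} if almost surely $\Lambda^\tau_t=\Lambda_t^{\tau'}$ and $u^\tau_t=u_t^{\tau'}$ for all $t$.
\end{definition}

It suffices to check this for a dense set of $t$. Since
\[
\Lambda^\tau_t-u_t^\tau=P(X(\tau)\in\cdot\,,\ \tau\le t\mid\FO_\infty),
\]
equivalent stopping times give the same law to $(B_1,\tau,X(\tau))$, and hence to $Y(\tau)$. The running term in \eqref{J} is $\EE\int_0^\infty\<u_t^\tau,f(t,\cdot,\mu_t)\>dt$, so they also have the same performance.

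The next lemma is the stopped version of the equation in \cite{AO1}.

\begin{lemma}\label{FP}
Let $\varphi\in C^2(\RR^d)$. Suppose that $\varphi(Z)$ and the integrands in It\^o's formula for $\varphi(X)$ on $[0,T]$ are square integrable. Then for $t\le T$,
\[
\<\Lambda^\tau_t,\varphi\>=\<\mu_0,\varphi\>+\int_0^t\<u^\tau_s,A_0\varphi\>ds+\int_0^t\<u_s^\tau,A_1\varphi\>dB_1(s).
\]
\end{lemma}

\dproof
Write It\^o's formula up to $t\wedge\tau$ and condition on $\FO_\infty$. Every centred element of $L^2(\FO_\infty)$ is an integral with respect to $B_1$. By the It\^o isometry, the integrals with respect to $B_2,\dots,B_m,\widetilde N$ therefore disappear, and the integrand of $dB_1(s)$ is replaced by its conditional expectation given $\FO_s$.
\fproof

When two stopping times $\tau,\tau'$ are given, we write $\Delta_t=\Lambda_t^\tau-\Lambda_t^{\tau'}$ and $\delta_t=u_t^\tau-u_t^{\tau'}$. Then $|\delta_t|\le\mu_t$, $\Delta_0=0$, and
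\begin{equation}\label{diff}
d\<\Delta_t,\varphi\>=\<\delta_t,A_0\varphi\>dt+\<\delta_t,A_1\varphi\>dB_1(t).
\end{equation}

\section{Sufficient conditions for uniqueness}

Throughout, $\rho\ge0$ is a bounded function in $L^2(\nu)$, and $C_b^\infty$ is the space of smooth functions which are bounded together with all their derivatives.

\begin{theorem}\label{main}\textbf{(Uniqueness of the conditional embedding)}
Suppose that there are dates $0=t_0<\dots<t_n=T$ such that the following holds.
\begin{description}
\item[{\rm(i)}] For $t\in(t_j,t_{j+1}]$,
\[
\alpha(t,x)=\alpha^j(x)+\vartheta(t)\beta_1^j(x),\qquad\beta(t,x)=\beta^j(x),\qquad\gamma(t,x,\zeta)=\gamma^j(x,\zeta).
\]
Here $\alpha^j,\beta^j,\gamma^j$ are $\FO_{t_j}$-measurable, and $\vartheta$ is bounded and $\mathbb F^{(1)}$-predictable.
\item[{\rm(ii)}] $\alpha^j,\beta^j\in C_b^\infty$ with deterministic bounds, and $\beta^j(\beta^j)^T\ge cI$ for a constant $c>0$.
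\item[{\rm(iii)}] $|\partial_x^k\gamma^j(x,\zeta)|\le C_k\rho(\zeta)$ for all $k\ge0$, and $|\det(I+\partial_x\gamma^j)|\ge c$.
\item[{\rm(iv)}] There are functions $\Theta^j$ with $\nabla\Theta^j\in C_b^\infty$ and $\beta_1^j\cdot\nabla\Theta^j\ge1$.
\item[{\rm(v)}] $\EE[e^{r|Z|}]<\infty$ for all $r>0$. If no $\beta^j_1$ depends on $x$, one $r>0$ is enough.
\end{description}
Let $\tau,\tau'\le T$ be stopping times.
\begin{itemize}
\item[(A)] If $\Lambda^\tau=\Lambda^{\tau'}$ a.s., then $\tau$ and $\tau'$ are equivalent.
\item[(B)] If $\Lambda^\tau$ is $\FO_{s}$-measurable, then $\tau\le s$ a.s. In particular, $X(\tau)$ is independent of $B_1$ only if $\tau=0$.
\end{itemize}
\end{theorem}

In (i) the coefficients may depend in any measurable way on $\mu_{t_j}$, and $\vartheta(t)$ on $(t,\mu_t)$. Condition (iv) holds if $\beta_1^j\cdot e\ge c$ for some vector $e$. The jumps may have infinite variation. We need the following deterministic fact, which is proved in the Appendix.

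\begin{lemma}\label{res}
Let $\alpha,\beta,\gamma,\Theta$ be deterministic, independent of time, and satisfy {\rm(ii)--(iv)}. Let $A$ be the corresponding operator $A_0$. There is $\lambda_0\ge0$, equal to $0$ if $\beta_1$ is constant, with the following property. For $\lambda>\lambda_0$ and $\psi\in C_c^\infty(\RR^d)$ there are $R,C>0$ such that, whenever $|z|\ge R$ and $|{\rm Re}\,z|\ge|z|/2$, the equation $(A+zA_1)\varphi_z=\psi$ has a $C^2$ solution with
\[
|\varphi_z|+|\nabla\varphi_z|+|\nabla^2\varphi_z|\le C|z|^{-1}e^{\lambda|\Theta|}.
\]
\end{lemma}

\noindent Proof of Theorem \ref{main}.\quad
Fix $t_j\le s<s'\le t_{j+1}$. We claim that if $\Delta_{s'}$ is $\FO_s$-measurable, then
\begin{equation}\label{claim}
\Delta_s=\Delta_{s'}\qquad\text{and}\qquad\EE\Big[\int_s^{s'}\delta_t\,dt\,\Big|\,\FO_s\Big]=0.
\end{equation}

\emph{Step 1: a resolvent equation.} On this interval $A_0=A+\vartheta(t)A_1$, where $A$ and $A_1$ are $\FO_s$-measurable and independent of time. For $z\in\mathbb C$ put
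\begin{align*}
\mathcal E_z(t)&=\exp\Big(\int_s^t(z-\vartheta(v))dB_1(v)-\frac12\int_s^t(z-\vartheta(v))^2dv\Big),\\
H_z&=\EE\Big[\int_s^{s'}\mathcal E_z(t)\,\delta_t\,dt\,\Big|\,\FO_s\Big].
\end{align*}
We compute the conditional expectation by freezing $B_1$ on $[0,s]$ and integrating over its later increments. This defines the complex measures $H_z$ for all $z$ at once.

Let $\varphi\in C_c^2$. By \eqref{diff}, the drift of $\mathcal E_z(t)\<\Delta_t,\varphi\>$ is $\mathcal E_z(t)\<\delta_t,(A+zA_1)\varphi\>$, and its martingale part is square integrable. Since $\Delta_{s'}$ is $\FO_s$-measurable and $\EE[\mathcal E_z(s')\mid\FO_s]=1$, we get
\begin{equation}\label{pencil}
\<H_z,(A+zA_1)\varphi\>=\<\Delta_{s'}-\Delta_s,\varphi\>.
\end{equation}

\emph{Step 2: growth in $z$.} Call $r>0$ admissible if $\EE[\sup_{t\le T}e^{2r|X(t)|}]<\infty$. By (i)--(iii), $\sup_{t\le T}|X(t)-Z|$ has all exponential moments. So by (v) every $r$ is admissible, or every small $r$ in the case of constant $\beta_1^j$. We have
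\[
|\mathcal E_z(t)|\le\mathcal E_0(t)\exp\big(|z|\,|B_1(t)-B_1(s)|+C|z|+T|z|^2\big),
\]
and $|\delta_t|\le\mu_t$. By the Cauchy-Schwarz inequality, almost surely, for all admissible $r$ and all $z$,
\begin{equation}\label{growth}
\<|H_z|,e^{r|x|}\>\le C_r(\omega)e^{C|z|^2},\qquad\<|\Delta_{s'}-\Delta_s|,e^{r|x|}\><\infty .
\end{equation}
The same domination shows that $z\mapsto\<H_z,\psi\>$ is entire for bounded $\psi$. By continuity and separability, \eqref{pencil} holds outside one null set for all $z$ and all $\varphi\in C_c^2$. Fix a path of $B_1$ on $[0,s]$ outside these null sets.

\emph{Step 3: proof of the claim.} Choose $\lambda>\lambda_0$ such that $\lambda\sup|\nabla\Theta^j|$ is admissible. Let $\psi\in C_c^\infty$ and take $\varphi_z$ from Lemma \ref{res}. Apply \eqref{pencil} to $\chi(x/k)\varphi_z(x)$, where $\chi\in C_c^\infty$ equals $1$ near $0$. The jumps are bounded, so both integrands are dominated by a multiple of $e^{\lambda|\Theta^j|}$. By \eqref{growth} we may let $k\to\infty$, and
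\[
F(z):=\<H_z,\psi\>=\<\Delta_{s'}-\Delta_s,\varphi_z\>=O(|z|^{-1})\qquad\text{for }|{\rm Re}\,z|\ge|z|/2,\ |z|\ge R.
\]
The set $|{\rm Re}\,z|<|z|/2$ consists of two sectors of opening $\pi/3$. By \eqref{growth}, the entire function $F$ has order at most $2<3$. The Phragm\'en-Lindel\"of principle shows that $F$ is bounded in these sectors too. Hence $F$ is constant, and the constant is $0$. Thus $H_z=0$ for all $z$. Equation \eqref{pencil} gives the first half of \eqref{claim}.

For the second half, note that we have now shown $\Delta_t=\Delta_{s'}$ for every $t\in[s,s']$, because $\Delta_{s'}$ is also $\FO_t$-measurable. So the martingale part of \eqref{diff} vanishes on $[s,s']$, and by right-continuity $\<\delta_t,A_1\varphi\>=0$ for all $t\in[s,s')$ and $\varphi\in C_c^2$. Therefore $\delta_t$ is invariant under the flow of the vector field $\beta^j_1$. By (iv), $\Theta^j$ increases at rate at least $1$ along this flow, so every orbit leaves every compact set for good. By dominated convergence, a finite invariant signed measure must vanish. Thus
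\begin{equation}\label{dzero}
\delta_t=0\qquad\text{for }t\in[s,s'),
\end{equation}
which completes the proof of \eqref{claim}.

\emph{Step 4: conclusion.} Suppose that $\Delta_T$ is $\FO_{s}$-measurable for some $s<T$. Apply \eqref{claim} and \eqref{dzero} to the intervals $[t_j\vee s,t_{j+1}]$ with $t_{j+1}>s$, beginning with the last one. This gives $\Delta_t=\Delta_T$ and $\delta_t=0$ for all $t\ge s$. Part (A) is the case $\Delta_T=0$, $s=0$. For (B), take $\tau'=0$. Then $u_s^\tau=\delta_s=0$, that is, $\tau\le s$.
\fproof

\begin{example}{\rm
Condition (iv) cannot be omitted. Take $d=2$, $Z=0$ and the Stratonovich equation
\[
dX=\beta_1(X)\circ dB_1+(dB_2,dB_3),\qquad\beta_1(x)=(-x_2,x_1)/\sqrt{1+|x|^2}.
\]
Then $\mu_t$ is rotation invariant, and $|X|$ is a Bessel process independent of $B_1$. So $X(T)$ is independent of $B_1$, and (B) fails.}
\end{example}

When the coefficients do not depend on the state, they may be updated continuously.

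\begin{theorem}\label{homog}
Let $d=1$ and suppose that $\alpha,\beta,\gamma$ do not depend on $x$. Assume on $[0,T]$ that $\beta_1\ne0$, that $\alpha/\beta_1$ is bounded, and that $|\beta|\le K$ and $|\gamma|\le K\rho$ for an $\FO_T$-measurable $K$ with finite moments of all orders. Assume that $\EE[e^{r|Z|}]<\infty$ for some $r>0$. If $\tau,\tau'\le T$ and $\Lambda^\tau=\Lambda^{\tau'}$, then $\tau$ and $\tau'$ are equivalent.
\end{theorem}

\dproof
Put $q_n(x)=x^n$. Lemma \ref{FP} applies to these functions. Suppose that $\<\delta_t,q_i\>=0$ for $dt\otimes P$-a.e.\ $(t,\omega)$ and all $i<n$, which is an empty assumption when $n=0$. The polynomial $A_0q_{n+1}-(n+1)\alpha q_n$ has degree less than $n$. Hence \eqref{diff} gives
\begin{equation}\label{M}
M(t):=\<\Delta_t,q_{n+1}\>=(n+1)\int_0^t\beta_1(s)\<\delta_s,q_n\>\Big(dB_1(s)+\frac{\alpha(s)}{\beta_1(s)}ds\Big).
\end{equation}
Remove the drift by Girsanov's theorem. The density and the integrand are square integrable, so $M$ is a martingale under the new measure. Since $M(T)=0$, both $M$ and its integrand vanish. By induction, all moments of $\delta_t$ and $\Delta_t$ vanish for a.e.\ $(t,\omega)$.

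Given $B_1$, the process $X$ is the sum of $Z$, a known continuous function, and an independent martingale with independent increments and bounded jumps. Therefore $\EE[\sup_{t\le T}e^{r|X(t)|}\mid\FO_\infty]<\infty$ a.s. So the Fourier transforms of $\delta_t$ and $\Delta_t$ are analytic in a strip. All their derivatives vanish at $0$, and hence $\delta_t=\Delta_t=0$.
\fproof

\section{The limits of uniqueness}

In this section $X=\sigma_1B_1+V$, where $V$ is a real Markov process independent of $(B_1,\xi)$. Let $p_t$ be the density of $V(t)$, and let $U_{t,s}$ be the transition operator of $V$ acting on densities.

\begin{lemma}\label{kill}
Let $1\le s_1<s_2<\cdots$ be finite $\mathbb F^{(1)}$-stopping times. Let $k_j$ be $\FO_{s_j}$-measurable random functions such that
\[
0\le k_j\le v_j:=p_{s_j}-\sum_{i<j}U_{s_j,s_i}k_i .
\]
Then there is a stopping time $\tau$ with values in $\{s_1,s_2,\dots\}\cup\{\infty\}$ such that, for $t\ge1$,
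\begin{align*}
P(\tau=s_j,\,V(s_j)\in dy\mid\FO_\infty)&=k_j(y)dy,\\
P(\tau>t,\,V(t)\in dy\mid\FO_\infty)&=\Big(p_t-\sum_{s_j\le t}U_{t,s_j}k_j\Big)(y)dy.
\end{align*}
\end{lemma}

\dproof
Split $\xi$ into independent uniform variables $\xi_j$, and stop at the first $s_j$ for which $\xi_jv_j(V(s_j))<k_j(V(s_j))$. Given $B_1$, the $s_j$ and $k_j$ are deterministic. Both formulas follow by induction from the Markov property of $V$.
\fproof

In both uses of the lemma, the bridge $(B_2(t)-tB_2(1))_{t\le1}$ is independent of $(B_1,V|_{[1,\infty)})$. A function of this bridge can then replace $\xi$, so no external randomisation is needed.

Given $\mathbb F^{(1)}$-stopping times $s<s'$ and a function $\psi$ known at time $s$, we call
\[
(s,\psi),\quad(s',-\psi(\cdot+w)),\qquad\text{where }w=\sigma_1(B_1(s')-B_1(s)),
\]
a \emph{cancelling pair}. In the original variable $x=y+\sigma_1B_1$ the two functions add up to zero:
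\begin{equation}\label{cancel}
\psi(x-\sigma_1B_1(s))-\psi(x-\sigma_1B_1(s')+w)=0.
\end{equation}
Suppose one rule stops the positive parts of the two functions and another stops the negative parts. By \eqref{cancel}, the pair contributes equally to the two stopped laws.

\subsection{Unbounded stopping times}

Consider the project model of \cite[Section 4.2]{AO2},
\begin{equation}\label{levy}
dX(t)=\sigma_1dB_1(t)+\sigma_2dB_2(t)+\int\gamma_0(\zeta)\widetilde N(dt,d\zeta),\qquad X(0)=x\in\RR,
\end{equation}
with $\sigma_1,\sigma_2\neq0$ and $|\gamma_0|\le\rho$.

\begin{theorem}\label{tail}
Let $X$ be given by \eqref{levy} and let $h$ be a positive function. Let $\mathcal T_h$ be the set of finite stopping times with $P(\tau>t)=O(h(t))$ as $t\to\infty$. The following are equivalent:
\begin{description}
\item[{\rm(a)}] any $\tau,\tau'\in\mathcal T_h$ with $\Lambda^\tau=\Lambda^{\tau'}$ are equivalent;
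\item[{\rm(b)}] $\liminf_{t\to\infty}t^ph(t)=0$ for every $p>0$.
\end{description}
\end{theorem}

\dproof
Assume (b). We repeat the proof of Theorem \ref{homog}. Only the reason why $M=0$ in \eqref{M} has to be changed. Now $\alpha=0$, so $M$ is a martingale and $\EE|M(t)|$ is nondecreasing. Since $\Lambda^\tau=\Lambda^{\tau'}$,
\[
\EE\big[|\Delta_t|(\RR)\big]\le2P(\tau>t)+2P(\tau'>t).
\]
Also $|\Delta_t|\le\Lambda_t^\tau+\Lambda_t^{\tau'}$. By the Cauchy-Schwarz inequality, for large $t$,
\[
(\EE|M(t)|)^2\le Ch(t)\,\EE\Big[\sup_{s\le t}|X(s)|^{2n+2}\Big]\le Ch(t)t^{n+1}.
\]
The right side has lower limit $0$, so $M=0$. This proves (a).

Assume that (b) fails for some $p$. Choose an integer $n\ge2p$ and put $\psi=\varepsilon\chi^{(n)}$, where $0\ne\chi\in C_c^\infty(\RR)$. Let
\begin{equation}\label{seed}
s_1=1,\qquad s_2=2\wedge\inf\{t>1:|B_1(t)-B_1(1)|=1\},
\end{equation}
and let $(s_1,\kappa_1),(s_2,\kappa_2)$ be the cancelling pair with $\kappa_1=\psi$. The density $p_t(y)$ is bounded below for $t\in[1,2]$ and $y$ in a compact set. So $|\kappa_j|\le p_{s_j}/2$ for a small deterministic $\varepsilon>0$.

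Define $\tau^+$ and $\tau^-$ by Lemma \ref{kill}. For $j=1,2$, let $k_j^\pm$ be the positive and negative parts of $\kappa_j$. For $j\ge3$, put $s_j=j$ and $k_j^+=k_j^-=\min(v_j^+,v_j^-)$. Then, for $j\ge3$,
\[
P(\tau^\pm>j\mid\FO_\infty)\le\|v_j^+-v_j^-\|_{L^1}=\|U_{j,s_1}\kappa_1+U_{j,s_2}\kappa_2\|_{L^1}\le Cj^{-n/2}.
\]
For the last bound, move the $n$ derivatives from $\chi$ to the Gaussian factor of the convolution kernel of $U$. Thus $\tau^\pm\in\mathcal T_h$.

The two rules stop the same mass at each time $j\ge3$, so \eqref{cancel} gives $\Lambda^{\tau^+}=\Lambda^{\tau^-}$. But with positive probability $\tau^+=1$ and $\psi(X(1)-\sigma_1B_1(1))>0$, while the same event for $\tau^-$ is null. So the triples $(B_1,\tau^\pm,X(\tau^\pm))$ have different laws.
\fproof

\subsection{A smooth interaction which destroys uniqueness}

\begin{theorem}\label{counter}
Let $Z$ have density $p_0(y)=1/(\pi\cosh y)$. There are $T\le3$ and $b\in C_b^\infty([0,T]\times\RR)$ such that the solution of
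\begin{equation}\label{bad}
dX(t)=b\big(t,X(t)-\EE[X(t)\mid\FO_t]\big)dt+dB_1(t)+dB_2(t),\qquad X(0)=Z,
\end{equation}
admits stopping times $\tau^\pm\le T$ with
\[
\Lambda^{\tau^+}=\Lambda^{\tau^-}\qquad\text{and}\qquad P(\tau^+=1)>0=P(\tau^-=1).
\]
\end{theorem}

The coefficients of \eqref{bad} satisfy the bounds in (ii)--(v) of Theorem \ref{main} uniformly in time. So condition (i) cannot be omitted.

In the proof, a first cancelling pair creates a discrepancy between two populations. Each later pair introduces a rapidly oscillating function. A weak pulse of the drift converts part of it into minus the current discrepancy, and the heat flow damps the rest.

\medskip
\dproof
\emph{Step 1: the drift.} For $n\ge n_0$ put $a_n=n^{-2}$, $\ell_n=n^{-7}$, $\varepsilon_n=2^{-n/2}$, and
\[
t_{n_0}=2+a_{n_0},\qquad t_{n+1}=t_n+\ell_n+2a_n+a_{n+1},\qquad T=\lim t_n.
\]
Fix $0\le\chi\in C_c^\infty(0,1)$ with integral $1$, and define
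\[
b(t,y)=\sum_{n\ge n_0}\frac{\varepsilon_n}{\ell_n}\chi\Big(\frac{t-t_n}{\ell_n}\Big)\sin(n^2y).
\]
The series converges uniformly with all its derivatives. For large $n_0$ we have $T\le3$ and $|b|,|\partial_yb|\le1$. Constants $C$ below do not depend on $n$, $n_0$ or $\omega$.

Let $dV=b(t,V)dt+dB_2$ with $V(0)=Z$. Since $b$ is odd in $y$ and $p_0$ is even, $\EE[V(t)]=0$. Hence $X=B_1+V$ is the solution of \eqref{bad}.

\emph{Step 2: three estimates.} Put $\|F\|=\sup|F|/p_0$, and let $S_t$ be the semigroup generated by $\frac12\partial_y^2$. Since $p_0(y+w)\le e^{|w|}p_0(y)$, we have for $t\le3$ and $0\le j\le3$
\[
\|\partial^jS_tF\|\le Ct^{-j/2}\|F\|,\qquad\|S_tF-F\|\le Ct\|F''\|.
\]
First, $|\frac12p_0''-(bp_0)'|\le3p_0$. So the maximum principle gives
\begin{equation}\label{comp}
e^{-9}p_0\le U_{t,s}p_0\le e^9p_0,\qquad0\le s\le t\le T.
\end{equation}
Second, conditioning a Brownian motion on its position at time $a+a'$ gives
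\begin{equation}\label{damp}
|S_{a'}(e^{i\theta y}S_aG)|\le\exp\Big(-\frac{\theta^2aa'}{2(a+a')}\Big)S_{a+a'}|G|.
\end{equation}
The exponential factor is at most $e^{-n^2/4}$ when $a'\ge a=a_n$ and $|\theta|\ge n^2$.

The third estimate describes one pulse. Put $\bar t=t_n+\ell_n$ and
\[
\|F\|_*=\sum_{j=0}^3n^{-2j}\|F^{(j)}\|,\qquad r(s)=\int_{(s-t_n)/\ell_n}^1\chi(v)dv .
\]
We claim that for $s\in[t_n,\bar t\,]$,
\begin{equation}\label{pulse}
\big\|U_{\bar t,s}F-S_{\bar t-s}F+r(s)\varepsilon_n(F\sin n^2y)'\big\|\le C\varepsilon_nn^{-1}\|F\|_* .
\end{equation}
Indeed, Duhamel's formula reads
\[
U_{t,s}F=S_{t-s}F-\int_s^t\partial_yS_{t-v}\big(b(v,\cdot)U_{v,s}F\big)dv .
\]
With \eqref{comp} it gives $\|U_{t,s}F-S_{t-s}F\|\le C\varepsilon_n\ell_n^{-1/2}\|F\|$ for $t\le\bar t$. So replacing $U_{v,s}$ by $S_{v-s}$ in the integral costs at most $C\varepsilon_n^2\ell_n^{-1}\|F\|$. Replacing both heat operators in the integral by the identity then costs at most $C\varepsilon_n\ell_nn^6\|F\|_*$. Since $\ell_nn^6=n^{-1}$ and $\varepsilon_n/\ell_n\le C/n$, this proves \eqref{pulse}.

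\emph{Step 3: the induction.} We construct a sequence $(s_j,\kappa_j)$ made of cancelling pairs. Put
\[
D_t=\sum_{s_j<t}U_{t,s_j}\kappa_j .
\]
We will have, for every $n\ge n_0$ and some $\FO_{t_n}$-measurable function $E_n$,
\begin{equation}\label{ind}
D_{t_n}=S_{a_n}E_n,\qquad\int E_n(y)dy=0,\qquad\|E_n\|\le2^{-n}.
\end{equation}
The first pair uses the times \eqref{seed} and $\kappa_1=c_0p_0$. Then \eqref{ind} holds for $n_0$, with $E_{n_0}=S_1\kappa_1+S_{2-s_2}\kappa_2$, if the constant $c_0\in(0,2^{-n_0})$ is small enough.

Assume \eqref{ind}. Put $G(y)=\int_{-\infty}^yE_n$. Since $E_n$ has integral zero, $\|G\|\le2\|E_n\|$. Let $F=S_{a_n}G$. Then $F'=D_{t_n}$ and $\|F\|_*+\|F'\|_*\le C2^{-n}$. Define
\[
\psi=2\varepsilon_n^{-1}F\sin(n^2y),\qquad\varsigma=\bar t\wedge\inf\Big\{t>t_n:|B_1(t)-B_1(t_n)|=\frac{\pi}{2n^2}\Big\}.
\]
Write $w=B_1(\varsigma)-B_1(t_n)$, $\psi_w=\psi(\cdot+w)$ and $F_w=F(\cdot+w)$. The next cancelling pair is $(t_n,\psi),(\varsigma,-\psi_w)$. We have
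\begin{equation}\label{size}
\|\psi\|_*+\|\psi_w\|_*\le C\varepsilon_n^{-1}2^{-n}=C2^{-n/2}.
\end{equation}
By \eqref{pulse}, up to errors of norm at most $C2^{-n}/n$,
\begin{align*}
U_{\bar t,t_n}F'&\simeq F',\\
U_{\bar t,t_n}\psi&\simeq S_{\ell_n}\psi-F'+\big(F\cos(2n^2y)\big)',\\
U_{\bar t,\varsigma}\psi_w&\simeq S_{\bar t-\varsigma}\psi_w-r(\varsigma)\cos(n^2w)F_w'+r(\varsigma)\big(F_w\cos(2n^2y+n^2w)\big)'.
\end{align*}
Here $r(\varsigma)\cos(n^2w)=0$ on every path, because either $\varsigma=\bar t$ or $|n^2w|=\pi/2$. Put
\[
E_{n+1}=S_{2a_n}\big(U_{\bar t,t_n}F'+U_{\bar t,t_n}\psi-U_{\bar t,\varsigma}\psi_w\big).
\]
The drift vanishes on $[\bar t,t_{n+1}]$, so $D_{t_{n+1}}=S_{a_{n+1}}E_{n+1}$. The operators preserve integrals, so $\int E_{n+1}=0$. The two terms $F'$ cancel, and \eqref{damp} applies to each remaining term. For the terms with a derivative, write $S_{2a_n}\partial_y=(\partial_yS_{a_n})S_{a_n}$. We obtain
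\[
\|E_{n+1}\|\le C2^{-n}\big(n^{-1}+(\varepsilon_n^{-1}+n)e^{-n^2/4}\big)\le2^{-n-1}
\]
if $n_0$ is large. This completes the induction.

\emph{Step 4: the stopping times.} By \eqref{size}, $\sum_j\|\kappa_j\|\le C2^{-n_0/2}\le e^{-18}$ for large $n_0$. Then \eqref{comp} gives
\[
\sum_{i\le j}U_{s_j,s_i}|\kappa_i|\le e^{-9}p_0\le p_{s_j}.
\]
So Lemma \ref{kill} applies to the positive parts of the $\kappa_j$, and also to their negative parts. Let $\tau^+$ and $\tau^-$ be the resulting stopping times, truncated at $T$.

By \eqref{cancel}, they stop the same measure in the variable $x$ before time $T$. The densities which survive until $T$ differ by
\[
\sum_jU_{T,s_j}\kappa_j=\lim_{n\to\infty}U_{T,t_n}D_{t_n}=0,
\]
by \eqref{comp} and \eqref{ind}. Hence $\Lambda^{\tau^+}=\Lambda^{\tau^-}$. Finally $\kappa_1=c_0p_0>0$, so $P(\tau^+=1)=c_0$ and $P(\tau^-=1)=0$.
\fproof

This example uses the interaction through the conditional mean. We do not know whether Theorem \ref{main} extends to deterministic coefficients which depend smoothly on $(t,x)$.

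\section{Applications}

In Sections 5.1 and 5.2 we assume the hypotheses of Theorem \ref{main} or of Theorem \ref{homog}, and all stopping times are bounded by $T$. This includes \eqref{levy}. It also includes the selling model of \cite[Section 4.1]{AO2},
\[
dX(t)=\EE[X(t)\mid\FO_t]\Big(\alpha_0dt+\sigma_1dB_1(t)+\sigma_2dB_2(t)+\int\gamma_0(t,\zeta)\widetilde N(dt,d\zeta)\Big),
\]
with $X(0)=x>0$, $\sigma_1\ne0$ and $|\gamma_0|\le\rho$. There the conditional mean is a geometric Brownian motion, so Theorem \ref{homog} applies.

\subsection{Exit times are determined path by path}

The optimal stopping times in \cite{AO2} are exit times of $Y$. For such times, uniqueness holds almost surely and not only in law. We give the space of probability measures the weak topology.

\begin{theorem}
Let $\tau_\D=T\wedge\inf\{t\ge0:Y(t)\notin\D\}$, where $\D$ is open. If $\Lambda^\tau=\Lambda^{\tau_\D}$, then $\tau=\tau_\D$ a.s. Moreover, if $\tau'$ is an $\mathbb F^{(1)}$-stopping time, then $\Lambda^\tau=\mu_{\tau'}$ if and only if $\tau=\tau'$ a.s.
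\end{theorem}

\dproof
By right-continuity, either $\tau_\D=T$ or $Y(\tau_\D)\notin\D$. Since $Y(\tau)$ and $Y(\tau_\D)$ have the same law, the same alternative holds a.s.\ for $\tau$. So $\tau\ge\tau_\D$, and equality follows because the two times have the same law.

For the second statement, $\tau'$ is a function of $B_1$, so $\mu_{\tau'}=\Lambda^{\tau'}$. If this equals $\Lambda^\tau$, then $(B_1,\tau)$ and $(B_1,\tau')$ have the same law. Hence $\tau$ is the same function of $B_1$.
\fproof

\subsection{Rewards which ignore the date}

Every functional \eqref{J} with bounded continuous data can be approximated, uniformly over stopping rules, by a payment that depends only on the stopped state and the common noise.

\begin{theorem}
Let $f$ and $g$ be bounded and continuous, and let $\varepsilon>0$. There are finitely many bounded $\FO_T$-measurable variables $\eta_i$ and functions $\varphi_i\in C_b(\RR^d)$ such that
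\[
\sup_{\tau\le T}\Big|J^\tau-\EE\Big[\sum_i\eta_i\varphi_i(X(\tau))\Big]\Big|\le\varepsilon .
\]
\end{theorem}

\dproof
We use the theorem of Baxter and Chacon \cite{BC} and Meyer \cite{Me}. It says that the randomised stopping times bounded by $T$ form a compact convex set $\mathcal K$ in a locally convex space, and that $\tau\mapsto\EE[R(\tau)]$ is affine and continuous on $\mathcal K$ for every bounded c\`adl\`ag process $R$ which is adapted to the unrandomised filtration and has no jumps at predictable times.

The process $X$ has no jumps at predictable times, and $\mu_t$ is continuous by Lemma \ref{FP}. So $J$ is affine and continuous. The same is true of $\tau\mapsto\EE[\eta\varphi(X(\tau))]$, as we see by taking $R(t)=\EE[\eta\mid\FO_t]\varphi(X(t))$. Let $\mathcal V\subset C(\mathcal K)$ be the span of these functionals.

Suppose that $J$ is not in the closure of $\mathcal V$. Then some signed Radon measure on $\mathcal K$ annihilates $\mathcal V$ but not $J$. Since $\mathcal V$ contains the constants, this measure is a multiple of the difference of two probability measures. Their barycentres $\tau,\tau'$ satisfy $\Lambda^\tau=\Lambda^{\tau'}$ and $J^\tau\ne J^{\tau'}$. This contradicts uniqueness.
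\fproof

The conclusion is false for \eqref{bad}, already for $f=0$ and $g$ depending only on time, because $\tau^+$ and $\tau^-$ have different laws.

\subsection{Explicit recovery of the time to quit a project}

For the model \eqref{levy} the inversion can be written down. Define $\Psi$ by $A_0e^{i\theta x}=\Psi(\theta)e^{i\theta x}$, and write $\widehat m(\theta)=\<m,e^{i\theta x}\>$ for a finite measure $m$.

\begin{theorem}
Let $X$ be given by \eqref{levy}, let $\tau\le T$ and $\theta\in\RR\setminus\{0\}$, and put $z=i\Psi(\theta)/(\sigma_1\theta)$. Then for $t\le T$,
\begin{align*}
\widehat\Lambda_t^\tau(\theta)&=\EE\Big[\widehat\Lambda^\tau(\theta)\exp\Big(z(B_1(T)-B_1(t))-\tfrac12z^2(T-t)\Big)\,\Big|\,\FO_t\Big],\\
d\big[\widehat\Lambda^\tau_\cdot(\theta),B_1\big](t)&=i\sigma_1\theta\,\widehat u_t^\tau(\theta)\,dt .
\end{align*}
\end{theorem}

\dproof
For this $z$ we have $(A_0+zA_1)e^{i\theta x}=0$. By Lemma \ref{FP}, $e^{zB_1(t)-z^2t/2}\widehat\Lambda_t^\tau(\theta)$ is therefore a martingale. This is the first formula. The second is read off from Lemma \ref{FP}.
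\fproof

\section{Appendix: The resolvent bound}

We prove Lemma \ref{res}. Replacing $(z,\beta_1,\Theta)$ by $(-z,-\beta_1,-\Theta)$ changes neither the equation nor the hypotheses. So we may assume ${\rm Re}\,z\ge|z|/2$. We look for $\varphi_z=e^{-\lambda\Theta}v$. The equation becomes $(\widetilde A+z\widetilde A_1)v=e^{\lambda\Theta}\psi$, where
\[
\widetilde A=e^{\lambda\Theta}Ae^{-\lambda\Theta},\qquad\widetilde A_1=\beta_1\cdot\nabla-\lambda q,\qquad q=\beta_1\cdot\nabla\Theta\ge1.
\]
Fix an integer $k>d/2+2$. On the complex Sobolev space $H^k$ we use the inner product
\[
(v,w)_k=\sum_{|a|\le k}\eta^{2|a|}\int\partial^av\,\overline{\partial^aw}\,dx,
\]
where $\eta>0$ is small. It extends to a duality between $H^{k-1}$ and $H^{k+1}$.

\emph{The first order operator.} By the Leibniz rule, ${\rm Re}\,(qv,v)_k\ge(1-C\eta)\|v\|_k^2$. Fix $\eta$ with $C\eta\le1/2$. Integration by parts gives $|{\rm Re}\,(\beta_1\cdot\nabla v,v)_k|\le C_1\|v\|_k^2$, with $C_1=0$ if $\beta_1$ is constant. Put $\lambda_0=2C_1$ and fix $\lambda>\lambda_0$. Then
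\begin{equation}\label{a1}
-{\rm Re}\,(\widetilde A_1v,v)_k\ge\tfrac12(\lambda-\lambda_0)\|v\|_k^2.
\end{equation}

\emph{The jumps.} Let $\widetilde{\mathcal J}$ be the jump part of $\widetilde A$. We claim that for every $\varepsilon>0$,
\begin{equation}\label{jump}
\|\widetilde{\mathcal J}v\|_{k-1}\le\varepsilon\|v\|_{k+1}+C_\varepsilon\|v\|_k .
\end{equation}
By (iii), $x\mapsto x+\gamma(x,\zeta)$ is a proper local diffeomorphism of $\RR^d$, and hence a diffeomorphism. If $\rho(\zeta)\le\rho_0$ with $\rho_0$ small, the same holds for $x\mapsto x+r\gamma$, $0\le r\le1$. These maps have bounded derivatives and Jacobians bounded away from zero, so composition with them is uniformly bounded on $H^{k-1}$. The weights $e^{\lambda(\Theta(x)-\Theta(x+r\gamma))}$ are bounded in $C_b^\infty$.

On $\{\rho\le\rho_0\}$ we use Taylor's formula
\[
\varphi(x+\gamma)-\varphi(x)-\gamma\cdot\nabla\varphi(x)=\int_0^1(1-r)\,\gamma^T\nabla^2\varphi(x+r\gamma)\gamma\,dr .
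\]
It bounds this part of $\|\widetilde{\mathcal J}v\|_{k-1}$ by $C\|v\|_{k+1}\int_{\{\rho\le\rho_0\}}\rho^2d\nu$, which is at most $\varepsilon\|v\|_{k+1}$ for small $\rho_0$. The set $\{\rho>\rho_0\}$ has finite measure. On it we estimate the three terms separately and get $C_\varepsilon\|v\|_k$. This proves \eqref{jump}.

\emph{Coercivity.} The operator $\widetilde A-\widetilde{\mathcal J}$ is the sum of $\frac12{\rm div}(\beta\beta^T\nabla\,\cdot)$ and a first order operator with coefficients in $C_b^\infty$. Put
\[
Q(v)=\frac12\sum_{|a|\le k}\eta^{2|a|}\int|\beta^T\nabla\partial^av|^2dx .
\]
By ellipticity, $\|v\|_{k+1}^2\le C(Q(v)+\|v\|_k^2)$. Integration by parts, \eqref{jump} and Young's inequality give
\begin{equation}\label{a0}
|(\widetilde Av,v)_k+Q(v)|\le\tfrac14Q(v)+C\|v\|_k^2.
\end{equation}
Now $Q(v)$ is real and ${\rm Re}\,z\ge|z|/2$. So \eqref{a1} and \eqref{a0} yield
\[
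-{\rm Re}\Big[\frac{\bar z}{|z|}\big((\widetilde A+z\widetilde A_1)v,v\big)_k\Big]\ge\tfrac14Q(v)+\Big(\tfrac12(\lambda-\lambda_0)|z|-C\Big)\|v\|_k^2 .
\]
For large $|z|$ the form on the left is thus bounded and coercive on $H^{k+1}$. The Lax-Milgram theorem gives a solution $v\in H^{k+1}$, and the same inequality gives $\|v\|_k\le C|z|^{-1}\|e^{\lambda\Theta}\psi\|_k$. Since $H^k$ embeds in $C_b^2$, the lemma follows.
\fproof

\end{document}
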